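# Generic Identification of Feedback Loops with Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson (1996) asked what observational data can reveal about a causal system with feedback, and gave an algorithm for linear systems without hidden variables. For nonlinear systems with hidden confounders, the general Markov property based on σ-separation cannot even establish that a cycle exists. I show that the full distribution reveals much more. The systems considered have nonparametric equations, errors of arbitrary dimension, and unrestricted confounding within unknown groups of variables. They are assumed to be smooth, contractive within each loop, and generic in an explicit sense, and their graphs must satisfy three conditions. Among such systems, the observational distribution determines which variables lie on cycles and how these are divided into confounded groups. It also determines the effect of setting the cyclic variables of any group. If no cyclic variable is confounded with a parent and no edge in a loop is vacuous, it determines every edge in every loop and the effect of every intervention on cyclic variables. No instruments are needed, and every variable may be confounded. When the graph and the groups are given, I obtain a necessary and sufficient condition for the joint effect of an intervention on cyclic variables to be identified.

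## 1 FEEDBACK MODELS WITH HIDDEN CONFOUNDERS

Let $G$ be a directed graph on a finite ordered set $V$, with no edge from a vertex to itself. The *family* $\mathrm{Fa}(i)$ consists of $i$ and its parents $\mathrm{Pa}(i)$. The family of a set is the union of the families of its members. A *loop* is a strongly connected component with at least two vertices. The union of the loops, denoted $L$, is the set of vertices that lie on directed cycles.

A *structure* is a graph together with a partition of $V$ into *districts*. A *loop district* is a district that meets $L$.

**Definition: System.** A system with a given structure is a set of equations for real random variables,
$$X_i=f_i(X_{\mathrm{Pa}(i)},\varepsilon_D),\qquad i\in D,$$
where $D$ ranges over the districts. The $\varepsilon_D$ are independent random elements of arbitrary measurable spaces. Each $f_i$ is measurable, and continuously differentiable in its first argument.

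Thus $\varepsilon_D$ contains the individual errors of the members of $D$ and all their hidden common causes. Put $h_i(x)=x_i-f_i(x_{\mathrm{Pa}(i)},\varepsilon_D)$.

### The Stability Assumption

There are weights $\theta_i>0$ and a constant $0<\gamma<1$ such that, for all $i$, $x$ and $\varepsilon$,
$$\sum_j\theta_j\,|\partial_jf_i|\le\gamma\,\theta_i ,$$
where $j$ runs over the parents of $i$ in the strong component of $i$.

Applying the contraction principle to one component at a time shows that $h$ is a diffeomorphism of $\mathbb R^V$ with positive Jacobian. In particular the equilibrium $X=h^{-1}(0)$ is unique, and remains so under any intervention.

A *cover* is a permutation $\sigma$ of $V$ with $\sigma(i)\in\mathrm{Fa}(i)$ for all $i$. It moves vertices backwards along disjoint directed cycles, so it preserves strong components. For a district $D$ define
$$\mathcal B_D=\{\sigma(D):\sigma\text{ a cover}\},\qquad J_{D,K}=\det(\partial_jh_i)_{i\in D,\,j\in K}\quad(K\in\mathcal B_D).$$
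Since $K$ and $D$ have equally many vertices in each component, this matrix is block triangular after reordering. Hence $J_{D,K}$ involves only derivatives within components, and is bounded.

### The Smoothness Assumption

For each district $D$ and each $K\in\mathcal B_D$ there is a $C^\infty$ function $\rho_{D,K}$ on $\mathbb R^{\mathrm{Fa}(D)}\times\mathbb R^D$ such that
$$E\big[J_{D,K}(x)\,1\{h_D(x)\in A\}\big]=\int_A\rho_{D,K}(x,u)\,du$$
for all $x$ and all Borel sets $A$. In addition $\rho_{D,D}(x,0)>0$.

From now on all systems are stable and smooth. I write $\omega_{D,K}(x)=\rho_{D,K}(x,0)$, and $\omega_D$ for the vector of these functions as $K$ ranges over $\mathcal B_D$.

### 1.1 THE EQUILIBRIUM DENSITY

An *allocation* $\tau=(K_D)$ is a partition of $V$ with one part $K_D\in\mathcal B_D$ for each district. Let $s_\tau=\pm1$ be its sign in the Laplace expansion of a determinant whose rows are grouped by district. Lemma 1 below shows that $X$ has density
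$$p=\sum_\tau s_\tau\prod_D\omega_{D,K_D}. \tag{1}$$
Applied to a single district, (1) says that $\omega_{D,D}$ is the density of $X_D$ when all other variables are held fixed. In an acyclic graph there is only one allocation, and (1) is the factorization of Tian and Pearl (2002).

### 1.2 THE GENERICITY ASSUMPTION

Any positive density factorizes according to a complete acyclic graph, so discovery requires a condition in the spirit of faithfulness. Mine excludes coincidences that express a function of many variables through functions of fewer.

**Definition: Simple function.** Let $S\subseteq V$. A function on an open box is *$S$-simple* if it has the form $a/b$, where $b$ is nowhere zero, and $a,b$ are finite sums of finite products of smooth functions, each of which omits at least one variable of $S$.

Different factors may omit different variables. The class is closed under sums, products, derivatives, division by a nowhere vanishing member, and fixing variables outside $S$.

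Given functions $\psi_i$ of $x_{\mathrm{Fa}(i)}$ for $i\in D$, let $[\psi]$ be the vector with entries
$$[\psi]_K=\det(\partial_j\psi_i)_{i\in D,\,j\in K},\qquad K\in\mathcal B_D.$$
Let $W_D$ be the linear span of the vectors $[\psi]$ with all $\psi_i$ polynomial. This space depends only on the structure.

**Definition: Generic system.** A system is *generic* if the following hold.

**(G1)** If $S$ is maximal among the families of districts, then $p$ is not $S$-simple on $\mathbb R^V$.

**(G2)** Let $D$ be a loop district with family $S$. Suppose that on some box in $\mathbb R^S$ there is a finite linear relation $\sum_{K,\alpha}c_{K,\alpha}\,\partial^\alpha\omega_{D,K}=0$ with $S$-simple coefficients. Then every element of $W_D$ satisfies the same equation on that box.

Theorem 3 justifies the word "generic".

## 2 DISCOVERY

The CCD algorithm of Richardson (1996) uses d-separation, which is valid for linear feedback systems but can fail for nonlinear ones (Spirtes 1995). Strobl (2018) gave a sound extension to linear systems with hidden variables. Claassen and Mooij (2023) list hidden confounding among the main problems that CCD left open.

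For nonlinear systems the general Markov property is σ-separation (Forré and Mooij 2017; Bongers *et al.* 2021), and Mooij and Claassen (2020) proved that the FCI algorithm is sound and complete for it. However, every graph has the same σ-separations as some acyclic graph with hidden confounders. These relations therefore never distinguish feedback from confounding. Even when the graph is known, the identification algorithm of Forré and Mooij (2019) treats a loop and the districts that it meets as a single unit.

Sharper published results rest on functional form or on additional data (see Ni 2026 for a survey). Lacerda *et al.* (2008) treat linear non-Gaussian systems, and Dai *et al.* (2026) add latent variables. Mooij *et al.* (2011) treat two variables with additive Gaussian noise. Hyttinen *et al.* (2012) use linearity and experiments. In econometrics, following the counterexample of Benkard and Berry (2006), identification results have used exogenous instruments, known restrictions on the equations, and one scalar error per equation (Matzkin 2008; Berry and Haile 2018).

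### 2.1 THE IDENTIFICATION PROBLEM

Suppose that two generic systems, possibly with different graphs and different districts, have the same distribution. Must they agree about the feedback, the confounding, and the effects of intervening inside a loop?

Some restriction on structures is needed. An isolated cycle of two variables, for instance, yields only a bivariate density, which one edge can also explain.

### 2.2 TRANSPARENT STRUCTURES

**Definition: Transparent structure.** A structure is *transparent* if the following hold.

**(T1)** The family of a loop district is not contained in the family of any other district.

**(T2)** Every vertex of a loop has a child in that loop outside its own district.

**(T3)** If $i$ lies in a loop $C$, and $k\notin C$ lies in the district of $i$, then $k$ has no parent in $C\cap\mathrm{Fa}(i)$.

Every acyclic structure is transparent, whatever its districts. A district may meet several loops, and may also contain vertices upstream and downstream of them.

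The conditions can fail only at short cycles. Contract each district to a point and ignore directions. A failure of (T2) or (T3) produces a self-edge or a double edge. If (T1) fails for $D$ and $D'$, take $i\in D\cap L$ and a parent of $i$. Both lie in $\mathrm{Fa}(D')$, which produces a self-edge, a double edge or a triangle. So a structure is transparent whenever its contracted multigraph has no cycle of length at most three.

**Definition: Admissible set.** A set $I\subseteq L$ is *admissible* if no vertex of $I$ has a child outside $I$ in its own district.

By (T3), in a transparent structure every union of sets $D\cap L$ is admissible.

## 3 IDENTIFICATION OF CONFOUNDED LOOPS

### 3.1 IDENTIFICATION AND COMPLETENESS

**Theorem 1 (Identification).** *Suppose that two stable, smooth, generic systems on $V$, both with transparent structures, have the same distribution. Then:*

*(a) They have the same set $L$ of vertices on directed cycles.*

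*(b) Their loop districts correspond one to one, with $D\cap L=D'\cap L$ and $\mathrm{Fa}(D)=\mathrm{Fa}(D')$ for corresponding districts $D,D'$.*

*(c) If $I\subseteq L$ is admissible in both structures, then for every $c$ the intervention $X_I=c$ gives the same distribution of $X_{V\setminus I}$ in both systems. In particular this holds for every union of sets $D\cap L$.*

*(d) Suppose that in both systems no vertex of $L$ has a parent in its own district, and that for every edge $j\to i$ within a loop the law of $f_i(x_{\mathrm{Pa}(i)},\varepsilon_D)$ depends on $x_j$. Then the graphs have the same loops and the same directed edges within them, and (c) applies to every $I\subseteq L$.*

The two systems need not share their stability constants.

**Theorem 2 (Completeness).** *Fix a transparent structure and a set $I\subseteq L$. Among stable, smooth, generic systems with this structure, the observational distribution determines the distributions of $X_{V\setminus I}$ under all interventions $X_I=c$ if and only if $I$ is admissible.*

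For a single vertex, admissibility is the criterion that Tian and Pearl (2002) proved for acyclic graphs. In the present class, then, feedback adds no obstacle to the one created by confounding.

Systems with the same structure and the same constants $\theta,\gamma$ can be mixed. In $(1-t)F+tF^*$ each district independently uses the equations of $F^*$ with probability $t$, and those of $F$ otherwise. The choice is made part of $\varepsilon_D$. Mixing preserves stability and smoothness, and each $\omega_D$ is affine in $t$.

**Theorem 3 (Genericity).** *For every structure and all constants $\theta,\gamma$ there is a generic system $F^*$ with the following property. For every stable, smooth system $F$ with that structure and those constants, $(1-t)F+tF^*$ is generic for all but countably many $t\in[0,1]$.*

In particular the distributions of generic systems are dense in total variation among those of all such systems. Theorem 1 is proved in §4, and Theorems 2 and 3 in §5.

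### 3.2 TWO EXAMPLES

Take the cycle $1\to2\to\dots\to6\to1$, with districts $\{1,4\}$, $\{2,5\}$, $\{3,6\}$. Every variable is confounded, none is exogenous, and no pair is d-separated by any set. The families are $\{1,3,4,6\}$, $\{1,2,4,5\}$ and $\{2,3,5,6\}$, and the structure is transparent. With $\Psi_D(x)=P(f_i\le x_i\text{ for all }i\in D)$, formula (1) reads
$$p=\partial_1\partial_4\Psi_{14}\cdot\partial_2\partial_5\Psi_{25}\cdot\partial_3\partial_6\Psi_{36}\;-\;\partial_3\partial_6\Psi_{14}\cdot\partial_1\partial_4\Psi_{25}\cdot\partial_2\partial_5\Psi_{36}.$$
For a generic system, Theorem 1 recovers the fact that all six variables lie on cycles, the three confounded pairs, and the effect of setting any of these pairs. Under the hypotheses of (d) it recovers all six arrows and every interventional distribution.

Next take Richardson's graph $A\to X\rightleftarrows Y\leftarrow B$, with districts $\{A,X\}$ and $\{B,Y\}$. Each input is now confounded with the variable that it drives. The structure is transparent, and parts (a)–(c) recover the loop and the effects in both directions.

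### 3.3 SCOPE OF THE THEOREMS

The theorems concern the population distribution. I do not give an estimator, a rate of convergence or a bound on running time. As with faithfulness, both of the systems compared are assumed generic. Special classes, such as linear Gaussian systems, are not covered by this assumption. Nothing is claimed about edges outside loops, or about structures that are not transparent.

## 4 PROOF OF THEOREM 1 (IDENTIFICATION)

The density determines each vector $\omega_D$ up to multiplication by a matrix of simple functions (§4.3). But $\omega_D$ also satisfies differential identities imposed by the graph (§4.1), and feedback makes these identities rigid enough to force the matrix to be essentially a scalar (§4.2). It follows that (1) is identified term by term (§4.4).

Several of the tools are borrowed. Lemma 1(a) is a Kac–Rice computation (Azaïs and Wschebor 2009), akin to the product rule for independent random submanifolds (Mathis and Stecconi 2024). Recovering factors up to a linear transformation is familiar from tensor networks (Molnár *et al.* 2018). Lacerda *et al.* (2008) used stability to choose among assignments of equations to variables.

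### 4.1 THE DENSITY AND ITS IDENTITIES

**Lemma 1:** *(a) Formula (1) holds. (b) At every point, the term of (1) with $K_D=D$ for all $D$ exceeds every other term in absolute value.*

**Proof:** (a) Let $\eta_i$, $i\in V$, be independent of each other and of $\varepsilon$, with a smooth compactly supported density $\kappa$. Let $\kappa_\delta$ be the density of $\delta\eta_i$. Given $\varepsilon$, the vector $X^\delta=h^{-1}(\delta\eta)$ has density $\det(\partial_jh_i)\prod_i\kappa_\delta(h_i)$.

Expand the determinant by districts. A term can be nonzero only if it arises from a cover, so the sum is over allocations. Since the $\varepsilon_D$ are independent, $X^\delta$ has density $\sum_\tau s_\tau\prod_D\omega^\delta_{D,K_D}$, where
$$\omega^\delta_{D,K}(x)=E\Big[J_{D,K}\prod_{i\in D}\kappa_\delta(h_i)\Big]=\int\rho_{D,K}(x,u)\prod_{i\in D}\kappa_\delta(u_i)\,du. \tag{2}$$
As $\delta\to0$, we have $X^\delta\to X$ pointwise and $\omega^\delta_{D,K}\to\omega_{D,K}$ locally uniformly. Integrating against compactly supported continuous functions gives (1).

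(b) Put $B_{ij}=\theta_j\,\partial_jf_i/\theta_i$ if $i,j$ lie in the same component, and $B_{ij}=0$ otherwise. The absolute row sums of $B$ are at most $\gamma$. Let $T=(\mathrm{Id}-B_{DD})^{-1}B_{D,V\setminus D}$, and let $e$ be its largest absolute row sum. From $T=B_{D,V\setminus D}+B_{DD}T$ we get $e\le\gamma\max(1,e)$, so $e\le\gamma$.

Write $\theta^K=\prod_{j\in K}\theta_j$. For $K\ne D$, the ratio $\theta^KJ_{D,K}/(\theta^DJ_{D,D})$ is, up to sign, a minor of $T$ of positive order. Its absolute value is therefore at most $\gamma$. As $J_{D,D}>0$, it follows that $\theta^K|\omega_{D,K}|\le\gamma\,\theta^D\omega_{D,D}$. Multiply over districts. The weights cancel because an allocation is a partition of $V$. ∴

Let $e_K$, $K\in\mathcal B_D$, be the standard basis vectors. Give $x^\alpha e_K$ the *multidegree* $\alpha+1_K$, where $1_K$ is the indicator vector of $K$. An *identity* of $W_D$ is a scalar-valued linear differential operator with constant coefficients that annihilates $W_D$.

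**Lemma 2:** *(a) $W_D$ is graded by multidegree, and hence by ordinary degree. It contains every $e_K$, and is closed under translation and differentiation.*

*(b) If every identity of $W_D$ annihilates a smooth function $u$ on a box, then every homogeneous term of the Taylor series of $u$, at any point, belongs to $W_D$.*

*(c) Every identity of $W_D$ annihilates $\omega_D$.*

**Proof:** (a) If the $\psi_i$ are monomials, then $[\psi]$ has a single multidegree, the sum of their exponents. Taking $\psi_i=x_{\sigma(i)}$ gives $\pm e_{\sigma(D)}$. Closure under translation is clear, and closure under differentiation follows from the product rule.

(b) Suppose that the term of degree $n$ at $x_0$ is not in $W_D$. Some linear functional is nonzero on it and vanishes on the part of $W_D$ of degree $n$. This functional is given by a homogeneous operator $R$ of order $n$. Then $(Rw)(0)=0$ for all $w\in W_D$, and translation shows that $R$ is an identity. But $(Ru)(x_0)\ne0$, a contradiction.

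(c) Let $R$ be an identity. Polynomials are dense in $C^1$ on compact boxes, so $R[\psi]=0$ in the sense of distributions whenever the $\psi_i$ are $C^1$. By (2), $\omega^\delta_D$ is the expectation of the bounded vector $[\psi]$ with $\psi_i=\int_{-\infty}^{h_i}\kappa_\delta$. Thus $R\omega_D^\delta=0$, and we let $\delta\to0$. ∴

### 4.2 RIGIDITY

In this subsection $D$ is a loop district of a transparent structure. A vertex is *active* for $D$ if it belongs to some, but not all, members of $\mathcal B_D$. For a loop $C$ meeting $D$, put $A_C=C\cap\mathrm{Fa}(D\cap C)$.

**Lemma 3:** *The active vertices are those of $\bigcup_CA_C$. For $K\in\mathcal B_D$, every vertex of $K\cap L$ is active, and $K\setminus L=D\setminus L$.*

**Proof:** Covers preserve components, so $K\setminus L=D\setminus L$ and $K\cap L\subseteq\bigcup_CA_C$. It remains to show that each $j\in A_C$ is active. Every edge $j\to i$ in $C$ lies on a directed cycle, so some cover has $\sigma(i)=j$. If $j\in D$, choose $i\notin D$ by (T2); then $j\notin\sigma(D)$. If $j\notin D$, choose $i\in D$; then $j\in\sigma(D)$. In either case compare $\sigma(D)$ with $D\in\mathcal B_D$. ∴

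**Lemma 4:** *If $M$ is a constant matrix with $MW_D\subseteq W_D$, then $M$ is a multiple of the identity matrix.*

**Proof:** Work over $\mathbb C$. Consider $V\times V$ matrices whose $(i,j)$ entry is free if $j\in\mathrm{Fa}(i)$, and zero otherwise. Write $a$ for the rows in $D$ and $b$ for the other rows. Let $\Delta_C$ be the principal minor on a strong component $C$. The determinant is
$$\prod_C\Delta_C=\langle z(b),v(a)\rangle=\sum_{K\in\mathcal B_D}z_K(b)\,v_K(a),$$
where $v_K(a)$ is the minor of $a$ on the columns $K$, and $z_K(b)$ is the signed complementary minor. The polynomials $v_K$ are nonzero and use different sets of columns, so they are linearly independent. The same holds for the $z_K$.

Each $\Delta_C$ is irreducible, by a theorem of Frobenius (see Brualdi and Ryser 1991). Indeed, $\Delta_C$ is linear and homogeneous in each row and each column, so in a factorization each row and each column belongs wholly to one factor. Every free entry of the block occurs in $\Delta_C$, and $C$ is connected, so one factor contains all the entries.

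Put $P(a,b)=\langle z(b),Mv(a)\rangle$.

**Claim:** $\Delta_C$ divides $P$ for every component $C$ that meets $D$.

**Case 1:** $C=\{i\}$. By block triangularity, $\Delta_C=a_{ii}$ divides every $v_K$.

**Case 2:** $C$ is a loop. Call a point of the hypersurface $\Delta_C=0$ *good* if the $C\times C$ block has a left null vector $y$, with no zero entry, such that
$$\xi_j:=\sum_{i\in D\cap C}y_ia_{ij}\ne0\qquad\text{for all }j\in A_C.$$

Consider the block with entry $-1$ at $(i,j)$ for each edge $j\to i$ in $C$, and with diagonal entries chosen to make the column sums zero. A left null vector equals, at each vertex, its average over the children of that vertex in $C$. By strong connectivity it is constant, so the block has corank one. Take $y=(1,\dots,1)$. For $j\in D\cap C$, $\xi_j$ is the number of children of $j$ in $C\setminus D$, which is positive by (T2). For $j\in A_C\setminus D$ it is negative. So this point is good. Some row of the adjugate is nonzero there, and that row supplies a polynomial choice of $y$ on the whole hypersurface. By irreducibility the good points are Zariski dense in the hypersurface. It suffices to show that $P$ vanishes at each of them.

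Fix a good point $(a,b)$. Rescaling rows of $a$ multiplies $P$ by a nonzero constant, so assume that $y_i=1$ on $D\cap C$. By (T3) the rows in $D\setminus C$ vanish in the columns $A_C$. Thus $\xi_j$ is the sum of column $j$ of $a$. If $a^*$ has the same column sums on $A_C$, then $y$ is still a null vector of the block of $(a^*,b)$, and so $\langle z(b),v(a^*)\rangle=0$.

Now let $a^*$ have arbitrary column sums $\zeta_j$. If these are nonzero on $A_C$, multiply each column $j\in A_C$ by $\xi_j/\zeta_j$ and apply the last equation. After multiplication by $\prod_{j\in A_C}\zeta_j/\xi_j$, this gives
$$\sum_Kz_K(b)\,v_K(a^*)\prod_{j\in A_C\setminus K}\frac{\zeta_j}{\xi_j}=0. \tag{3}$$
By continuity (3) holds for every $a^*$. For $\psi_i=\exp(\sum_ja^*_{ij}x_j)$ we have $[\psi]=e^{\zeta\cdot x}v(a^*)$. So (3) says that all these vectors are annihilated by
$$Rw=\sum_Kz_K(b)\Big(\prod_{j\in A_C\setminus K}\xi_j^{-1}\partial_j\Big)w_K .$$
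Differentiating in $a^*$ at zero replaces the exponentials by arbitrary monomials. Hence $R$ annihilates $W_D$.

Finally take $a^*=a$. The homogeneous Taylor terms of $[\psi]$ lie in the complex span of $W_D$, which $M$ preserves. Therefore $R(M[\psi])=0$. Evaluating at $x=0$, and using $\zeta_j=\xi_j$ on $A_C$, gives $P(a,b)=0$. This proves the Claim.

The product of the $\Delta_C$ over the components meeting $D$ therefore divides $P$. Both this product and $P$ are linear and homogeneous in every row of $a$, so the quotient depends only on $b$. For a dense set of $b$, then, $P(\cdot,b)$ is a multiple of $\langle z(b),v(\cdot)\rangle$. Since the $v_K$ are independent, $z(b)$ lies in an eigenspace of $M^{\mathsf T}$. The preimages under $z$ of the finitely many eigenspaces are algebraic sets with dense union, so one of them is the whole space. The vectors $z(b)$ span $\mathbb C^{\mathcal B_D}$, so $M$ is scalar. ∴

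Primes will denote objects belonging to a second structure or system.

**Lemma 5:** *Let $D,D'$ be loop districts of two transparent structures, with the same family. Put $W=W_D$ and $W'=W'_{D'}$. Let $M(x)$ be a smooth invertible matrix on a box. Suppose that the identities of $W'$ annihilate $Mw$ for all $w\in W$, and that the identities of $W$ annihilate $M^{-1}w'$ for all $w'\in W'$.*

*Then $D$ and $D'$ have the same active vertices. There are a bijection $K\mapsto K'$ from $\mathcal B_D$ to $\mathcal B'_{D'}$ with $K\cap L=K'\cap L'$, and nonzero constants $m_K$, all depending only on $W$ and $W'$, such that*
$$M(x)e_K=\lambda(x)\,m_K\,e_{K'}.$$
*Here $\lambda$ is smooth, and $\partial_j\lambda=0$ for every active $j$.*

**Proof:** Fix $x_0$ in the box and a homogeneous $w\in W$. Apply Lemma 2(b) to $M(x)w(x-x_0)$. Its two lowest Taylor terms give
$$M(x_0)w\in W',\qquad\sum_jx_j\,\partial_jM(x_0)\,w\in W'. \tag{4}$$
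Together with the same argument for $M^{-1}$, this shows that $M(x_0)W=W'$. By Lemma 4, the constant matrices that map $W$ into $W'$ form a space of dimension one. Fix a generator $M_0$. It is invertible, $M_0W=W'$, and $M(x)=\lambda(x)M_0$.

For an integer vector $u$, let $M_{0,u}$ retain the entries $(K',K)$ of $M_0$ for which $1_{K'}-1_K=u$. Both spaces are graded, so each $M_{0,u}$ maps $W$ into $W'$. These matrices have disjoint supports, so only one of them is nonzero. Since $M_0$ is invertible, the equation $1_{K'}=1_K+u$ defines a bijection, and $M_0e_K=m_Ke_{K'}$.

A coordinate of $1_K$ varies with $K$ exactly when that coordinate of $1_{K'}$ does, and in that case $u$ vanishes there. So the active vertices agree, and $K$ and $K'$ contain the same ones. Lemma 3 gives $K\cap L=K'\cap L'$.

Suppose that $\partial_j\lambda(x_0)\ne0$. By the second part of (4) and the grading, $x_jW\subseteq W$. Hence $x_j\partial_jW\subseteq W$. Let $E_j$ be the projection onto the coordinates $K$ that contain $j$. If $w$ has multidegree $\mu$, then $x_j\partial_jw=\mu_jw-E_jw$. So $E_jW\subseteq W$, and $E_j$ is scalar by Lemma 4. This means that $j$ is not active. ∴

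### 4.3 RECOVERING ONE DISTRICT

Consider a generic system with a transparent structure. Let $\Lambda$ be its set of loop districts. Every other district has $\mathcal B_D=\{D\}$, so (1) becomes
$$p=g\sum_\tau s_\tau\prod_{D\in\Lambda}\omega_{D,K_D},\qquad g=\prod_{D\notin\Lambda}\omega_{D,D}>0. \tag{5}$$
By (T1), if $D\in\Lambda$ then every smooth function of the variables in another district's family is $\mathrm{Fa}(D)$-simple.

**Lemma 6:** *Let $\Lambda_0\subseteq\Lambda$. On any box, the products $\prod_{D\in\Lambda_0}\omega_{D,K_D}$, with $K_D\in\mathcal B_D$, are linearly independent over the functions that are $\mathrm{Fa}(D)$-simple for every $D\in\Lambda_0$.*

**Proof:** Use induction on $|\Lambda_0|$, the empty case being trivial. Given a relation, choose $D\in\Lambda_0$ and write it as $\sum_Kc_K\omega_{D,K}=0$. The $c_K$ are $\mathrm{Fa}(D)$-simple. Fix the variables outside $\mathrm{Fa}(D)$ at arbitrary values. By (G2) each $e_K\in W_D$ satisfies the same equation, so $c_K=0$. Each equation $c_K=0$ is a relation for $\Lambda_0\setminus\{D\}$. ∴

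**Lemma 7:** *Let $D\in\Lambda$ have family $S$. Every box in $\mathbb R^S$ contains a box on which each $\omega_{D,K}$ is a finite linear combination, with $S$-simple coefficients, of slices $p(\cdot,y)$, $y\in\mathbb R^{V\setminus S}$.*

**Proof:** Write (5) as $p(x,y)=\langle\omega_D(x),c(x,y)\rangle$, where the entries of $c$ are $S$-simple. Let $r$ be the maximum, over $x$ in the given box, of the dimension spanned by the vectors $c(x,y)$. Choose $y_1,\dots,y_r$ attaining it at some point. On a smaller box the vectors $c(x,y_l)$ remain independent, and hence span all the $c(x,y)$.

Suppose that $r<|\mathcal B_D|$. On a still smaller box there is a smooth, nowhere zero vector $t(x)$ with $\langle t(x),c(x,y)\rangle=0$ for all $y$. That is,
$$\sum_\tau s_\tau\,g\,t_{K_D}\prod_{D_1\in\Lambda\setminus\{D\}}\omega_{D_1,K_{D_1}}=0.$$
Distinct allocations give distinct products here, because the other parts determine $K_D$. Every member of $\mathcal B_D$ occurs in some allocation. Lemma 6 now gives $t=0$, a contradiction.

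Thus $r=|\mathcal B_D|$, and we solve $p(x,y_l)=\langle\omega_D(x),c(x,y_l)\rangle$ by Cramer's rule. ∴

Now take the two systems of Theorem 1. Their densities are continuous, so they agree everywhere.

**Lemma 8:** *There is a bijection $D\mapsto D'$ from $\Lambda$ to $\Lambda'$ that preserves families and active vertices. For each $D\in\Lambda$ there is a bijection $K\mapsto K'$ with $K\cap L=K'\cap L'$ such that, everywhere,*
$$\omega'_{D',K'}=\lambda_D\,m_{D,K}\,\omega_{D,K}. \tag{6}$$
*The $m_{D,K}$ are nonzero constants, and $\lambda_D$ is a smooth function of the inactive variables of $\mathrm{Fa}(D)$.*

**Proof:** Let $D\in\Lambda$. Its family $S$ is maximal by (T1), so $p$ is not $S$-simple by (G1). By formula (1) for the second system, $S$ is contained in a maximal family $S'$ of that system. The same argument in reverse puts $S'$ inside a family of the first system. Hence $S'=S$.

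Suppose that no district of the second system with family $S$ is a loop district. Let $q$ be the product of the factors that the districts with family $S$ contribute to $g'$. Then $p/q$ is $S$-simple. By Lemma 7, on some box $\omega_{D,K}=n_Kq$ with $S$-simple functions $n_K$, and $n_D>0$. By Lemma 3 there is a member $K\ne D$ of $\mathcal B_D$. The relation $n_D\omega_{D,K}-n_K\omega_{D,D}=0$ contradicts Lemma 6.

So some loop district $D'$ has family $S$. By (T1) it is the only district of the second system whose family contains $S$. By symmetry, $D\mapsto D'$ is a bijection.

Write $\omega=\omega_D$ and $\omega'=\omega'_{D'}$. Each slice of $p$ is an $S$-simple combination of the entries of $\omega$, and also of those of $\omega'$. Apply Lemma 7 to both systems. Every box then contains a box on which
$$\omega'=M\omega,\qquad\omega=N\omega',$$
where $M$ and $N$ have $S$-simple entries. By Lemma 6, $NM$ and $MN$ are identity matrices.

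Let $R$ be an identity of $W'_{D'}$. Lemma 2(c) gives $R(M\omega)=0$, which is a linear differential equation for $\omega$ with $S$-simple coefficients. By (G2), $R(Mw)=0$ for all $w\in W_D$. The symmetric statement holds for $N$. So Lemma 5 applies, and gives (6) on a dense open set, with the same constants throughout.

Since $\omega_{D,D}>0$, the case $K=D$ of (6) defines a smooth function $\lambda_D$ on all of $\mathbb R^S$. By continuity, (6) and the equations $\partial_j\lambda_D=0$, for active $j$, hold everywhere. ∴

### 4.4 CYCLIC VERTICES AND DISTRICTS

By Lemma 3, $L$ is the set of vertices that are active for some loop district. Lemma 8 therefore gives $L=L'$, which is (a).

A choice of sets $K_D\in\mathcal B_D$ is an allocation exactly when the sets $K_D\cap L$ partition $L$. So the bijections of Lemma 8 induce a bijection $\tau\mapsto\tau'$ of allocations. Substitute (6) into formula (5) for the second system, and subtract formula (5) for the first. The functions $g$, $g'$ and all the $\lambda_{D_1}$ are $\mathrm{Fa}(D)$-simple for every $D\in\Lambda$. By Lemma 6,
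$$s_\tau\,g=s'_{\tau'}\,g'\prod_{D\in\Lambda}\lambda_D\,m_{D,K_D}\qquad\text{for every }\tau. \tag{7}$$

By (6) and (7), the two expansions of $p$ agree term by term. Lemma 1(b) shows that their largest terms correspond. Thus $K=D$ corresponds to $K'=D'$, and $D\cap L=D'\cap L$. This proves (b).

### 4.5 INTERVENTIONS AND EDGES

Fix $I\subseteq L$ and values $c$. Form the *cut system* as follows. Keep all the equations, but in those of each district $D$ replace $x_i$ by $c_i$ for every $i\in I\setminus D$. (This is a variant of the node splitting of Richardson and Robins 2013.) If $I$ is admissible, the equations for $V\setminus I$ are precisely those that hold after the intervention $X_I=c$. So to prove (c) it suffices to show that the two cut systems have the same density.

The cut system is stable and smooth. Its allocations are the original allocations in which $I\cap D\subseteq K_D$ for every $D$. By (b), this condition holds for $\tau$ exactly when it holds for $\tau'$. Let $x^D$ be $x$ with the coordinates in $I\setminus D$ replaced by those of $c$, and let $x^c$ be $x$ with all coordinates in $I$ so replaced. By Lemma 1 the density of the cut system is the sum, over these allocations, of
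$$s_\tau\,g(x^c)\prod_{D\in\Lambda}\omega_{D,K_D}(x^D).$$
By (b), $x^D=x^{D'}$. The vertices of $I\cap D$ are active for $D$, so $\lambda_D(x^D)=\lambda_D(x^c)$. Equation (6) at $x^D$ and equation (7) at $x^c$ now show that corresponding terms are equal. This proves (c).

For (d), let $j\to i$ be an edge within a loop of the first graph, with $i\in D$. Then $j\in L\setminus D$, and $j$ is active for $D$. Hence $j\notin D'$, and $j$ is active for $D'$. Suppose that $j$ is not a parent of $i$ in the second graph.

In the second system, hold all variables outside $D'$ fixed. By (T3) no vertex of $D'\setminus L$ has an active parent, and by hypothesis $i$ has no parent in $D'$. So the equations for $\{i\}\cup(D'\setminus L)$ form a closed subsystem in which $x_j$ does not appear. The density of its solution is the integral of $\omega'_{D',D'}$ over the variables in $(D\cap L)\setminus\{i\}$.

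By (6), the ratio $\omega'_{D',D'}/\omega_{D,D}$ is a positive function of inactive variables. So the corresponding integral of $\omega_{D,D}$ agrees almost everywhere at any two given values of $x_j$. Integrate also over the variables in $D\setminus L$. Since $i$ has no parent in $D$, the result is the density of $f_i(x_{\mathrm{Pa}(i)},\varepsilon_D)$. Its law is therefore the same at the two values of $x_j$ for almost all values of the other parents, and for all values by continuity of $f_i$. This contradicts the hypothesis of (d).

Hence $j\to i$ is an edge of the second graph. Since $j$ is active for $D'$, (T3) puts $i$ and $j$ in the same loop of that graph. By symmetry the edges within loops coincide, and so do the loops. Finally, by the hypothesis of (d) and by (T3), no vertex of $L$ has a child in its own district. So every $I\subseteq L$ is admissible in both structures. Theorem 1 is proved. ∴

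## 5 PROOFS OF THEOREMS 2 AND 3

### 5.1 GENERICITY

Fix the structure and the constants $\theta,\gamma$. A *certificate* is a polynomial in the values of finitely many derivatives of the functions $\omega_{D,K}$ at finitely many points. Along a segment of mixtures, a certificate is a polynomial in the weight. I construct countably many certificates such that a system at which none vanishes is generic. Polynomials and mixtures have been used in this way for faithfulness by Meek (1995) and Boeken *et al.* (2024).

Fix a district $D$, with family $S$ of size $s$, and an order $n$. Let $\mathcal J$ be the finite-dimensional space of elements of $W_D$ of degree at most $n$. By Lemma 2, the order $n$ Taylor polynomial of $\omega_D$ at any point lies in $\mathcal J$. A *grid* is a product subset of $\mathbb R^S$ with $N$ values in each coordinate. The *trivial* equations for a district make its variables independent standard normal, regardless of their parents.

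**Lemma 9:** *Fix a grid. Let the system range over those in which all districts other than $D$ are trivial. Then the tuples of Taylor polynomials of $\omega_D$ at the grid points form a set with nonempty interior in $\mathcal J^{N^s}$.*

**Proof:** The set is convex, by mixing, so it suffices to show that its affine hull is the whole space. Let $\Phi$ be the normal distribution function. For $i\in D$ take smooth compactly supported functions $\psi_i$ on $\mathbb R^{\mathrm{Fa}(i)}$, and put $H_i=\Phi(x_i)+t_i\psi_i$.

For small $t_i$, the function $H_i$ is a distribution function in $x_i$ with positive derivative. Let $f_i$ be its quantile function, evaluated at a uniform error, with the errors independent. Then $\partial_jf_i=-\partial_jH_i/\partial_iH_i$ is uniformly small, so the system is stable. It is smooth, with
$$\rho_{D,K}(x,u)=\det\big(\partial_jH_i(x_i-u_i,\,x_{\mathrm{Pa}(i)})\big)_{i\in D,\,j\in K}. \tag{8}$$
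Hence $\omega_D=[H]$. This is affine in each $t_i$, and the coefficient of $\prod_it_i$ is $[\psi]$. So the tuple of Taylor polynomials of $[\psi]$ is a direction of the affine hull.

Choose a grid point $z$. Let each $\psi_i$ equal an arbitrary polynomial near the projection of $z$, and vanish near the other points of the projected grid. Any other grid point differs from $z$ within some $\mathrm{Fa}(i)$, so $[\psi]$ vanishes near it. At $z$ the resulting Taylor polynomials span $\mathcal J$. ∴

**Proof of Theorem 3:** Suppose that (G2) fails for $D$, by an equation of order at most $n$. Clear denominators, and write the equation as $\sum_{l=1}^mc_l(x)u_l(x)=0$. Here $u_1,\dots,u_m$ are the coordinates of the Taylor polynomial of $\omega_D$ at $x$ in a fixed basis of $\mathcal J$. Some element of $W_D$ violates the equation, so some coefficient $c_{l_0}$ is nowhere zero on a box with rational corners.

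For some $r$, each $c_l$ is a sum of $r$ products of $s$ functions, each function having at most $s-1$ arguments. On a grid in the box, the values of all the $c_l$ are thus polynomials in at most $mrsN^{s-1}$ numbers. Solve the equation for $u_{l_0}$. The $mN^s$ values of the $u_l$ then lie in the image of a fixed rational map with at most
$$(m-1)N^s+mrsN^{s-1}$$
parameters. For $N>mrs$ this is less than $mN^s$, so some nonzero polynomial vanishes on the image. Choose one such grid and polynomial for each $D$, $n$, $r$, $l_0$ and rational box. This gives countably many certificates, one of which vanishes whenever (G2) fails. By Lemma 9, each is nonzero at some system.

For (G1), let $S=\mathrm{Fa}(D)$ and set the variables outside $S$ to zero. If $p$ is $S$-simple, with at most $r$ products in its numerator and denominator, then its $N^s$ values on a grid depend rationally on at most $2rsN^{s-1}$ parameters. For $N>2rs$ they satisfy a nonzero polynomial, which is a certificate by (1). When the other districts are trivial, $p=\omega_{D,D}\prod_{j\notin D}\Phi'(x_j)$. So by Lemma 9 this certificate is also nonzero at some system.

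List all the certificates as $Q_1,Q_2,\dots$, and choose systems $F_k$ with $Q_k(F_k)\ne0$. Consider countable mixtures that give weight $t_k\in[0,\delta_k]$ to $F_k$, and the remaining weight to the trivial system. Choose $\delta_k>0$ so small that $\sum_k\delta_k<1$, and that the series defining the functions $\rho$ converge uniformly in $(t_k)$, with all derivatives, on compact sets. These mixtures are stable and smooth.

Each $Q_k$ is continuous on the compact convex set $\prod_l[0,\delta_l]$, and polynomial along segments. It is not identically zero on the $k$th axis. Its zero set is therefore closed and nowhere dense. By Baire's theorem some mixture $F^*$ makes every certificate nonzero.

For any $F$, each $Q_k((1-t)F+tF^*)$ is a polynomial in $t$ that is nonzero at $t=1$. Together these polynomials have at most countably many roots. ∴

### 5.2 COMPLETENESS

**Proof of Theorem 2:** If $I$ is admissible, apply Theorem 1(c). Otherwise some district $D$ contains a vertex $i\in I$ and a child $k\notin I$ of $i$. Define two sets of equations for $D$.

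In the first, the variables of $D$ are independent and ignore their parents. The variable $X_i$ has a smooth density supported in $[0,1]$, and the others are standard normal. The second differs only in adding $\chi(x_i)$ to the equation for $X_k$. Here $\chi$ is smooth, not identically zero, supported in $[2,3]$, and small enough for stability.

Formula (8) applies to both. At $u=0$, row $i$ vanishes unless $x_i\in[0,1]$, and there $\chi$ and $\chi'$ vanish. So the two sets of equations have the same vector $\omega_D$.

Mix each of them, with weight $t\in(0,1)$, into district $D$ of $F^*$. The two resulting systems are stable and smooth. They have the same functions $\omega$, and hence the same density. Every certificate is a polynomial in $t$ that is nonzero at $t=0$, so $t$ can be chosen to make both systems generic.

Now intervene with $\chi(c_i)\ne0$. When $D$ uses the equations of $F^*$, the two systems behave identically. Otherwise $X_k$ is normal, with mean $0$ in one system and mean $\chi(c_i)$ in the other. The interventional distributions therefore differ. ∴
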